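# The Price of Learning a Preconditioner from Private Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Private adaptive optimizers try to recover, from noisy gradients, the geometry that auxiliary data would supply. We determine how much they can recover on convex objectives with an unknown low-dimensional valley. For $n$ records, dimension $d$ and privacy budget $\rho$, write $m=\rho n^2/(2d)$, so that DP-SGD guarantees error $O(m^{-1/2})$. In high dimension, we show that the optimal error among all optimizers that post-process noisy gradients is $\tilde\Theta(1/m)$. The upper bound comes from a new accelerated method whose preconditioner is always evaluated at the initial point. Preconditioning before privatization does not remove this price: every first-order method with private iterates has error $\Omega(m^{-3/2})$, and on gently sloped valleys our rate is optimal in this whole class. Auxiliary data, or iterates that stay hidden, can lower the error by a further factor of nearly $\sqrt d$. Our method also improves polynomially on the DP-SGD guarantee for every convex objective whose near-optimal set is narrow.

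## 1 Introduction

Preconditioners estimated from public data can greatly improve differentially private training [2, 13, 17, 27]. When no such data exist, the preconditioner has to come from the private gradients themselves. Li et al. [18] proposed $\mathrm{DP}^2$, which builds a delayed preconditioner from past noisy gradients, and found it empirically competitive with methods that use public data. Their convergence bound improves on DP-SGD by constants only. This leaves a basic question: **How much of the benefit of a known preconditioner can any optimizer recover from private gradients?**

We study objectives that rise steeply away from a $k$-dimensional subspace $V$, called the valley. The ideal preconditioner is the projection onto $V$, which replaces $d$ by $k$ in the cost of privacy.

The main observation is that the privacy budget pays for about $m$ gradients with constant Euclidean error. When $m\ll k$, this is too little to learn $V$. However, the projection onto $V$ can be *applied* to one vector for the price of polylogarithmically many such gradients. For a similar price, the privacy noise can drive a sampler that reveals the gradient of a smooth convex surrogate. Together these allow about $m$ accelerated steps. Conversely, we construct valleys that turn about $m$ times, where every turn costs the optimizer one accurate gradient.

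**Contributions.** The table lists the resulting errors up to logarithms, for a valley whose floor has slope at most $\lambda\le1$. The conditions are in Sections 4 and 5.

| Optimizers | Upper bound | Lower bound |
|---|---|---|
| DP-SGD (standard guarantee) | $m^{-1/2}$ | |
| Post-processing of noisy gradients | $\min\{\lambda m^{-1/2},m^{-1}\}$ | $\min\{\lambda m^{-1/2},m^{-1}\}$ |
| Any method with private iterates | $\min\{\lambda m^{-1/2},m^{-1}\}$ | $\min\{\lambda m^{-1/2},m^{-3/2}\}$ |
| Known $V$, or hidden iterates | $\sqrt{k/d}\;m^{-1/2}$ | |

The second row is tight for every $\lambda$. The third row allows any preconditioner, delay and noise correlation, and is tight for $\lambda\le1/m$. The last two rows give a polynomial separation in accuracy between private and hidden iterates for convex losses. We also prove an improvement over the DP-SGD guarantee that needs no subspace and no smoothness bound (Theorem 2).

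## 2 Background and Related Work

We use concentrated privacy, which describes Gaussian noise exactly.

**Definition 1** (zCDP [5]). An algorithm $\mathcal M$ is $\rho$-zCDP if $D_q(\mathcal M(D)\,\|\,\mathcal M(D'))\le q\rho$ for all $q>1$ and all datasets $D,D'$ that differ in one record. Here $D_q$ is the Rényi divergence.

For $\varepsilon\le1$, taking $\rho\asymp\varepsilon^2/\log(1/\delta)$ gives $(\varepsilon,\delta)$-DP.

**Private Adaptive Optimization.** DP-Adam and DP-RMSProp [26] and DP-Muon [15] precondition gradients after privatizing them. $\mathrm{DP}^2$ [18] and DP-KFC [22] precondition first. Without structure, the rate $m^{-1/2}$ is optimal [4]. Faster rates without public data are known under isotropic growth [3], for generalized linear models with bounded moment ratios [2], and when gradients nearly vanish outside a subspace [19]. In a valley, growth is anisotropic and gradients outside the subspace are large.

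**Lower Bounds.** The closest work is by Menart and Nikolov [21], who bound the *running time* of optimizers with private oracles. We bound the attainable *accuracy*, even with superpolynomial running time. Like them and Marsden et al. [20], we combine Nemirovski's chain [23] with a subspace penalty. The count of independent queries near a subspace in Appendix B.3 adapts an idea of [20]. Gaucher et al. [9] show that dimension-free private mean estimation needs knowledge of the covariance. Their obstruction applies to all private algorithms, whereas ours disappears when iterates are hidden. For noisy gradients in one dimension, adapting to the objective costs only logarithms [6]. Our results show that it has a polynomial cost in high dimension.

**Algorithmic Tools.** We use the link between privacy noise and Langevin sampling [25], the local entropy of [7], inexact accelerated proximal methods [11, 24], and geometrically decreasing steps for sharp functions [10].

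**Notation.** A record may be any convex, differentiable, $1$-Lipschitz loss $f_i:\mathbb R^d\to\mathbb R$. The objective $F=\frac1n\sum_i f_i$ has minimum $F^*$, attained at some $w^*$ with $\|w^*\|\le1$. The *error* of $w$ is $F(w)-F^*$. Fix $\rho\in(0,1]$ and set
$$\sigma^2=\frac{2}{\rho n^2},\qquad m=\frac1{\sigma^2d},\qquad L=\lceil C_0\log(2nd)\rceil,$$
where $C_0$ is a large absolute constant. The symbols $C,c$ denote positive absolute constants that may change between lines, and $\tilde O$ hides powers of $L$.

## 3 Acceleration with an Implicit Delayed Preconditioner

### 3.1 Order of privatization and preconditioning

We distinguish two classes of optimizers.

**Definition 2** (Post-processing optimizer). The optimizer fixes weights $h_1,\dots,h_T>0$ with $\sum_t h_t\le1$. At step $t$ it chooses an iterate $w^t$ and observes
$$\tilde g^t=\nabla F(w^t)+\mathcal N(0,\sigma^2h_t^{-1}I).$$
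Its iterates and output are arbitrary functions of earlier observations and independent randomness.

**Definition 3** (Optimizer with private iterates). The optimizer accesses the losses only through their values and gradients at iterates $w^1,\dots,w^T$, and the sequence $(w^1,\dots,w^T)$ is $\rho$-zCDP.

The first class contains every rule that privatizes first, with the clipping threshold set to the Lipschitz constant. The second also permits preconditioning before clipping, correlated noise [14], and non-private internal state.

### 3.2 The method

Algorithm 1 has two subroutines. `Sample` takes many small steps, so that the privacy noise becomes the noise of a Langevin diffusion. The mean of its output is, to high accuracy, a gradient step on one fixed smooth convex function. Having a fixed function matters because acceleration amplifies errors that change from step to step.

`Project` removes the noise across the valley. It shrinks its input to a small neighborhood of the initial point $0$ and runs noisy descent there. The component across the valley contracts geometrically. The component along the valley receives an almost constant drift, which cancels between two runs with opposite signs. The preconditioner is therefore maximally delayed, and it is never formed as a matrix.

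> **Algorithm 1.** *Input:* rounds $J$, step $\eta$, temperature $\tau$, tolerance $\zeta$, smoothness $\beta$.
>
> Set $\hat x_0=\hat x_{-1}=0$ and $t_0=0$. For $j=1,\dots,J$:
> 1. Let $t_j>0$ solve $t_j^2-t_j=t_{j-1}^2$.
> 2. Set $y_j=\hat x_{j-1}+\frac{t_{j-1}-1}{t_j}(\hat x_{j-1}-\hat x_{j-2})$.
> 3. Set $W_j=\texttt{Sample}(y_j)$ and $\hat x_j=\texttt{Project}(W_j)$.
>
> Return $\hat x_J$.
>
> **`Sample`$(y)$.** Let $N=\lceil Le^{2L}\rceil$, $a=\eta L/N$ and $w=y$. Repeat $N$ times: observe $\tilde g$ at $w$ with weight $a\sigma^2/(2\tau)$, and set $w\leftarrow w-a\big(\tilde g+(w-y)/\eta\big)$. Return $w$.
>
> **`Project`$(q)$.** Let $s=\zeta^2/\beta$ and $R_i=5s\cdot0.995^i$. For each sign, start at $w^\pm=\pm sq$. For $i=0,1,\dots$ while $R_i>40\zeta s$, observe $\tilde g$ at $w^\pm$ with weight $L/m$, and set $w^\pm\leftarrow w^\pm-R_i\tilde g/10$. Return $(w^+-w^-)/(2s)$.

**Privacy guarantees.** The gradient of $F$ has sensitivity $2/n$, so an observation of weight $h$ is $h\rho$-zCDP. By composition [5], every post-processing optimizer is $\rho$-zCDP and has private iterates. The proofs below check that the weights sum to at most one. Privacy does not depend on any structural assumption.

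## 4 Convergence Analysis

The proofs for this section are in Appendix A.

### 4.1 Objectives with a valley

**Assumption 1.** There is a subspace $V$ of dimension $k\ge1$, with orthogonal projector $P$, such that:

1. $F(w)\ge F(Pw)+\frac13\|w-Pw\|-\nu$ for all $w$;
2. the restriction of $F$ to $V$ is $\lambda$-Lipschitz and $\beta$-smooth.

Here $\nu>0$, $\lambda\in(0,1]$ and $\beta\ge1$. The optimizer knows $k,\nu,\lambda,\beta$, but not $V$.

This is a quantitative form of partial smoothness [16], imposed only on the average loss. One can think of $\beta\nu$ as the ratio of the curvature along the valley to the curvature across it. Set
$$\zeta=\max\big\{\sqrt{k/d},\,(\beta\nu)^{1/3}\big\},\qquad \alpha_*=\min\Big\{\frac{\lambda}{\sqrt m},\frac1m\Big\}.$$

**Theorem 1** (Convergence on valleys). *Let Assumption 1 hold, with $m\ge1$ and $\zeta\le\alpha_*^2$. There is a post-processing optimizer with $\mathrm{poly}(n,d)$ iterates, all of norm at most $5$, whose error is $\tilde O(\alpha_*)$ with probability at least $0.9$.*

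Algorithm 1 attains the rate $1/m$. Gradient descent with `Project` applied to each gradient attains $\lambda/\sqrt m$. In particular, error $\alpha$ needs about $\sqrt{d/(\rho\alpha)}$ records, compared with $\sqrt{d/\rho}/\alpha$ in the DP-SGD guarantee.

### 4.2 General convex objectives

Without a valley, we omit `Project` and set $\hat x_j=W_j$. Define the near-optimal set and its mean width by
$$Q_\alpha=\{w:F(w)\le F^*+\alpha\},\qquad M_F(\alpha)=\frac1{\sqrt d}\,\mathbb E\sup_{w,w'\in Q_\alpha}\langle g,w-w'\rangle,$$
where $g\sim\mathcal N(0,I)$. The mean width is of constant order for the unit ball. It can be as small as order $d^{-1/2}$ for a set of the same diameter.

**Theorem 2** (Convergence on narrow objectives). *Suppose $M_F(\alpha)\le M\le1$ and $m\ge25L\sqrt M/\alpha^2$. There is a post-processing optimizer with $\mathrm{poly}(n,d)$ iterates, given only $\alpha$ and $M$, whose error is $O(\alpha\log(2/\alpha))$ with probability at least $0.9$.*

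Up to logarithms, this multiplies the sample size in the DP-SGD guarantee by $M^{1/4}$, with no knowledge of the shape or orientation of $Q_\alpha$.

## 5 Lower Bounds

The proofs for this section are in Appendices B and C. Throughout, an optimizer has $T$ iterates, and its iterates and output have norm at most $R$, where $R\ge1$.

### 5.1 Privatizing first

**Theorem 3** (Post-processing). *Let $m\ge1$, $\beta\ge Cm$, $0<\nu\le c\alpha_*$ and*
$$CR^2m^3\nu^{-2}\log(2T)\le k\le d/2.$$
*For every post-processing optimizer, there is a dataset satisfying Assumption 1 on which the error is at least $c\alpha_*$ with probability at least $1/2$.*

### 5.2 Any order, any delay

**Theorem 4** (Private iterates). *Let $m\ge1$, $\beta\ge Cm$, $\nu>0$ and*
$$CR^2m^4\log(2T)\le k\le d/2.$$
*For every optimizer with private iterates, there is a dataset satisfying Assumption 1 on which the error is at least $c\min\{\lambda m^{-1/2},m^{-3/2}\}$ with probability at least $1/2$.*

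**Minibatches.** Theorem 4 uses privacy only once: the law of the iterates is within KL divergence $2md$ of a data-independent law. Consider $T$ clipped Gaussian steps with batch size $b$ and noise multiplier $z$. Whatever preconditioning precedes clipping, their divergence from pure noise is at most $Tb^2/(2z^2)$. Under the calibration of [1], this is $O(n^2\varepsilon^2/\log(1/\delta))$. Thus Theorem 4 covers $\mathrm{DP}^2$ with subsampling. Theorem 3 also covers minibatches, with $\sigma^{-2}=Tb^2/z^2$, because its hard datasets have identical records.

**Corollary 1** (Optimal rates). *Let $m\ge1$, $d\ge C\alpha_*^{-22}$ and $n\le d$. Take $\beta=Cm$, $\nu=c\alpha_*^6/\beta$ and $k=\lfloor\alpha_*^4d/2\rfloor$. Consider optimizers with $R=5$ and $T\le\exp(d^{1/22})$. Under Assumption 1, the minimax error of post-processing optimizers, at success probability $0.9$, is*
$$\tilde\Theta\Big(\min\Big\{\frac{\lambda\sqrt d}{n\sqrt\rho},\ \frac{d}{n^2\rho}\Big\}\Big).$$
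*If $\lambda\le1/m$, this is also the minimax error of all optimizers with private iterates.*

Indeed, these choices give $\zeta\le\alpha_*^2$ and $m^3\nu^{-2}\le C\alpha_*^{-17}$, so Theorems 1, 3 and 4 all apply. We have not optimized the exponent $22$.

### 5.3 Auxiliary data and hidden iterates

If auxiliary data reveal $V$, noisy gradient descent on the unit ball of $V$ has error $O(\sigma\sqrt k+\nu)$, and $\sigma\sqrt k=\sqrt{k/(dm)}$. The localization method of Feldman, Koren and Talwar [8] nearly matches this without knowing $V$. Its inner iterates are not private.

**Proposition 1.** *Under Assumption 1, if $m\ge CL^4$, a $\rho$-zCDP algorithm using $\mathrm{poly}(n,d)$ gradients has error $O(L\sqrt{k/(dm)}+\nu)$ with probability at least $0.9$.*

For example, take $\rho=\lambda=1$ and $\nu=1/d$, and let $m,\beta,k$ be suitable powers of $\log d$. Every optimizer with polynomially many bounded private iterates then has error $1/\mathrm{polylog}(d)$. Auxiliary data or hidden iterates give error $\tilde O(d^{-1/2})$.

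## 6 Conclusion and Future Work

On high-dimensional valleys, the best use of noisy gradients squares the DP-SGD error bound, and no method with private iterates matches a known preconditioner.

Three questions remain open. For steep valleys, we do not know whether preconditioning before privatization can improve $1/m$ toward $m^{-3/2}$. We do not know whether the power of $M$ in Theorem 2 is optimal. Finally, the matching bounds need $d$ to be a large polynomial in $1/\alpha_*$, and our sampler takes a large polynomial number of steps, so the behavior at practical sizes is untested.

## Appendix A: Proofs of the Upper Bounds

### A.1 Sampling and acceleration

Assume $\tau d\le\eta$. Let $\gamma_y=\mathcal N(y,\eta\tau I)$. Let $\pi_y$ be the probability measure proportional to $e^{-F/\tau}\gamma_y$, and let $\mu(y)$ be its mean. The local entropy [7] is
$$\Psi(y)=-\tau\log\int e^{-F/\tau}\,d\gamma_y .$$

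Hargé's inequality [12] says that a measure with log-concave density relative to a Gaussian is, after centering both, dominated by that Gaussian in convex order. Hence, for every convex $\phi$,
$$\mathbb E_{W\sim\pi_y}\,\phi(W-\mu(y))\le\mathbb E\,\phi(\sqrt{\eta\tau}\,g).\tag{1}$$

**Lemma 1.** *The function $\Psi$ is convex and $1/\eta$-smooth. The map $\mu(y)=y-\eta\nabla\Psi(y)$ is $1$-Lipschitz. With $b=\tau d\,\big(1+\frac12\log\frac{\eta}{\tau d}\big)$, all $x,y$ satisfy*
$$\mathbb E_{\pi_y}F+\frac{\|\mu(y)-y\|^2}{2\eta}\le\Psi(y)\le F(x)+\frac{\|x-y\|^2}{2\eta}+b.\tag{2}$$

*Proof.* Differentiation gives the formula for $\mu$ and $I-\eta\nabla^2\Psi=\mathrm{Cov}(\pi_y)/(\eta\tau)$. By (1), this matrix lies between $0$ and $I$.

By the Gibbs variational principle, $\Psi(y)=\min_\pi\{\mathbb E_\pi F+\tau\,\mathrm{KL}(\pi\|\gamma_y)\}$, and $\pi_y$ attains the minimum. The lower bound follows from $\mathrm{KL}(\pi_y\|\gamma_y)\ge\|\mu(y)-y\|^2/(2\eta\tau)$. For the upper bound, take $\pi=\mathcal N(x,\tau^2d\,I)$, for which $\mathbb E_\pi F\le F(x)+\tau d$. ∎

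**Lemma 2.** *`Sample`$(y)$ uses total weight $\eta L/(2m\tau d)$. Its output $W$ can be coupled with $W^*\sim\pi_y$ so that $\mathbb E\|W-W^*\|^2\le40\eta^2e^{-L}$.*

*Proof.* The total weight is $Na\sigma^2/(2\tau)$, as claimed. Each update has noise covariance $2a\tau I$. The updates are therefore the Euler scheme for
$$dX=-\nabla U(X)\,dt+\sqrt{2\tau}\,dB,\qquad U=F+\|\cdot-y\|^2/(2\eta),$$
whose stationary law is $\pi_y$.

Unrolling the updates shows that each iterate has the form
$$y+(\text{a vector of norm}\le\eta)+(\text{a centered Gaussian of covariance}\preceq2\eta\tau I).\tag{3}$$
Thus $\mathbb E\|\nabla U\|^2\le16$ at every iterate. Interpolate the scheme continuously as $w_t$, and let $\delta_t$ be its displacement since the last grid time. Then $\mathbb E\|\delta_t\|^2\le16a^2+2\tau da\le18\eta a$.

Run a stationary $X_t$ with the same Brownian motion, and set $D_t=w_t-X_t$. Since $\nabla F$ is monotone and bounded by one,
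$$\tfrac{d}{dt}\|D_t\|^2\le4\|\delta_t\|-\tfrac2\eta\langle D_t,D_t-\delta_t\rangle\le-\tfrac1\eta\|D_t\|^2+4\|\delta_t\|+\tfrac1\eta\|\delta_t\|^2.$$
Integration by parts gives $\mathbb E\langle X_0-y,\nabla U(X_0)\rangle=\tau d$, which implies $\mathbb E\|D_0\|^2\le4\eta^2$. Integrate up to time $\eta L$ and use $a\le\eta e^{-2L}$. ∎

For a subspace $E$ with projector $P_E$, define on $E$
$$\Phi_E(x)=\sup_{z\in E}\{\Psi(x+z)-\|z\|^2/(2\eta)\}.$$
This function is convex, and (2) gives $F^*\le\Psi\le\Phi_E\le F+b$ on $E$. The next lemma is the standard accelerated estimate [11, 24] for this function. Note that $j/2\le t_j\le j$.

**Lemma 3.** *Let $x_0=x_{-1}=0$. For arbitrary $e_j\in E$, let*
$$\bar y_j=x_{j-1}+\tfrac{t_{j-1}-1}{t_j}(x_{j-1}-x_{j-2}),\qquad x_j=P_E\,\mu(\bar y_j+e_j),\qquad z_j=t_jx_j-(t_j-1)x_{j-1}.$$
*For every $x^\circ\in E$ with $\|x^\circ\|\le1$,*
$$t_j^2\big(\Phi_E(x_j)-\Phi_E(x^\circ)\big)+\frac{\|z_j-x^\circ\|^2}{2\eta}\le\frac1{2\eta}+\frac1\eta\sum_{i\le j}t_i\langle e_i,z_i-x^\circ\rangle.\tag{4}$$

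*Proof.* Put $y=\bar y_j+e_j$. The concave maximization defining $\Phi_E(x_j)$ is stationary at $z=y-x_j$. Hence $(y-x_j)/\eta=P_E\nabla\Psi(y)$ is a subgradient of $\Phi_E$ at $x_j$.

Add the subgradient inequalities toward $x_{j-1}$ and $x^\circ$, with weights $t_{j-1}^2$ and $t_j$. This shows that the first term of (4) increases at step $j$ by at most $t_j\langle y-x_j,z_j-x^\circ\rangle/\eta$. Now use $t_j(\bar y_j-x_j)=z_{j-1}-z_j$ and
$$2\langle z_{j-1}-z_j,z_j-x^\circ\rangle\le\|z_{j-1}-x^\circ\|^2-\|z_j-x^\circ\|^2,$$
and sum over the steps. ∎

### A.2 The implicit preconditioner

An observation of weight $L/m$ has noise $\xi\sim\mathcal N(0,I/(Ld))$. With probability at least $1-e^{-cL}$,
$$\|\xi\|\le1/6\quad\text{and}\quad\|P\xi\|\le\zeta.\tag{5}$$

**Lemma 4.** *Let Assumption 1 hold with $\zeta\le1/8$. `Project` uses total weight at most $L^2/m$. If $\|q\|\le5$ and all its observations satisfy (5), then its iterates have norm at most $5$ and $\|\texttt{Project}(q)-Pq\|\le C\zeta$.*

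*Proof.* Since $\zeta\ge d^{-1/2}$, there are at most $L$ observations.

*Across the valley.* Write $u=w-Pw$. Convexity and Assumption 1 give $\langle\nabla F(w),u\rangle\ge\|u\|/3-\nu$. Thus $\langle\tilde g,u\rangle\ge\|u\|/6-\nu$ and $\|\tilde g\|\le7/6$. While the loop runs, $\nu\le\zeta s\le R_i/40$. If $\|u\|\le R_i$, the squared distance from $V$ after step $i$ is therefore at most
$$\|u\|^2-\frac{R_i\|u\|}{30}+\frac{R_i^2}{200}+\frac{49R_i^2}{3600}\le R_{i+1}^2.$$
The last inequality holds by convexity in $\|u\|$ and a check of the two endpoints. So both runs end within $40\zeta s$ of $V$.

*Along the valley.* The step sizes sum to at most $100s$, so all iterates have norm at most $125s\le5$. Let $f$ be the restriction of $F$ to $V$. For $e\in V$,
$$\langle\nabla F(w),e\rangle\le F(w+e)-F(w)\le f(Pw+e)-f(Pw)+2\|u\|.\tag{6}$$
Applying smoothness and optimizing over $e$ gives $\|P\nabla F(w)-\nabla f(Pw)\|\le2\sqrt{\beta\|u\|}$. Since $\beta s=\zeta^2$, every observation satisfies $\|P\tilde g-\nabla f(0)\|\le C\zeta$. At the end,
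$$Pw^\pm=\pm sPq-\Big(\sum_iR_i/10\Big)\nabla f(0)+O(s\zeta).$$
Subtract the two runs and divide by $2s$. ∎

### A.3 Proof of Theorem 1

Let $x^\circ=Pw^*$, so that $F(x^\circ)\le F^*+\nu$. Note that $\nu\le\zeta\le m^{-2}$. If $m<L^4$, output $0$, whose error is at most $\lambda+\nu=\tilde O(\alpha_*)$.

Otherwise put $J=\lfloor m/(2L^2)\rfloor$. Each round below uses weight at most $2L^2/m$, so the total is at most one. With probability at least $0.99$, all observations of weight $L/m$ satisfy (5). The optimizer stops and outputs $0$ if an iterate would have norm above $5$.

**Case $\lambda\le m^{-1/2}$.** Here $\zeta\le\lambda^2/m$. Letting $\|e\|\to\infty$ in (6) shows that $\|P\nabla F\|\le\lambda$ everywhere.

Run $J$ steps of projected gradient descent on the unit ball from $0$, with step $a=1/(\lambda\sqrt J)$. At the iterate $y_j$, use the direction $\hat g_j=\texttt{Project}(\tilde g_j)$, where $\tilde g_j$ is observed at $y_j$ with weight $L/m$. Then $\|\hat g_j-P\nabla F(y_j)\|\le C\zeta$. Hence $\|\hat g_j\|\le C\lambda$ and $\|y_j-Py_j\|\le CJa\zeta$. By convexity,
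$$F(y_j)-F(x^\circ)\le\langle\hat g_j,y_j-x^\circ\rangle+C\zeta+CJa\zeta.$$
The usual regret bound makes the average of the inner products $O(\lambda/\sqrt J)$. Also $Ja\zeta\le\lambda/\sqrt m$. The average iterate has the claimed error.

**Case $\lambda>m^{-1/2}$.** Run Algorithm 1 with $\eta=1/J$ and $\tau=\eta/d$, so that $b=\eta$. With probability at least $0.95$, the following hold in every round:

- $\|W_j-W_j^*\|\le\zeta$, by Lemma 2 and Markov's inequality;
- $\|P(W_j^*-\mu(y_j))\|\le\zeta$, since (1) bounds its second moment by $k\eta\tau\le\zeta^2/J^2$;
- all iterates of `Sample` are within distance one of $y_j$, by (3).

Define $x_j=P\mu(Py_j)$. This sequence satisfies Lemma 3 with $E=V$ and $e_j=Py_j-\bar y_j$.

We show by induction that $\|W_j\|\le5$. Suppose this holds before round $j$. Lemma 4 gives $\|\hat x_i-PW_i\|\le C\zeta$ for $i<j$, and hence $\|y_i-Py_i\|\le C\zeta$ for $i\le j$. Since $\mu$ is $1$-Lipschitz, $\|\hat x_i-x_i\|\le C\zeta$ for $i<j$. Thus $\|e_i\|\le C\zeta$ for $i\le j$. None of these constants depends on $j$.

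Let $D=\max_{i\le j}\|z_i-x^\circ\|$. Since $\Phi_V(x^\circ)-\Phi_V(x_i)\le\eta+\nu$, inequality (4) gives
$$D^2\le1+2\eta J^2(\eta+\nu)+CJ^2\zeta D\le4+D/2,$$
where we used $J^2\zeta\le L^{-4}$. So $D\le2.5$. The point $\bar y_j$ is a convex combination of $z_0=0,z_1,\dots,z_{j-1}$. Therefore $\|y_j\|\le4$, and every iterate of `Sample`, including $W_j$, has norm at most $5$. This completes the induction.

At $j=J$, inequality (4) now gives $\Phi_V(x_J)\le F^*+O(1/J)$. The lower bound in (2), Jensen's inequality and the Lipschitz condition give $F\le\Psi+\eta/2$. Hence
$$F(\hat x_J)\le\Phi_V(x_J)+\eta/2+C\zeta\le F^*+O(L^2/m).\qquad∎$$

### A.4 Proof of Theorem 2

If $M>1/600$, then $m\ge1/\alpha^2$ and noisy gradient descent suffices. Otherwise run Algorithm 1 without `Project`, with
$$J=\lfloor(600M)^{-1/2}\rfloor,\qquad\eta=\frac1{\alpha J^2},\qquad\tau=\frac\alpha d.$$
The set $Q_\alpha$ contains a ball of radius $\alpha$, so $\alpha\le M$. It follows that $\tau d\le\eta$, that $1/\alpha\le m\le n^2$, and that $\alpha\le b\le\alpha(1+\log(1/\alpha))$. The total weight is $L/(2m\alpha^2J)\le1$.

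Define the norm $\|\xi\|_*=\sup_{w,w'\in Q_\alpha}\langle\xi,w-w'\rangle$. The diameter of $Q_\alpha$ is at most $2\sqrt dM$. By (1) and Lemma 2,
$$\mathbb E\|W_j-\mu(y_j)\|_*\le\sqrt{\eta\tau d}\,M+14\sqrt d\,M\eta e^{-L/2}\le2M/J.$$

Apply Lemma 3 with $E=\mathbb R^d$, $x_j=\mu(y_j)$, $e_j=y_j-\bar y_j$ and $x^\circ=w^*$. Each $e_j$ combines two sampling errors, with absolute coefficients summing to at most $3$. So $\delta_j=\|e_j\|_*/(\eta\alpha)$ satisfies $\mathbb E\sum_j\delta_j\le6J^2M\le0.01$. With probability at least $0.96$, we have $\sum_j\delta_j\le1/4$. This event is determined before the last call to `Sample`.

Let $\Delta_j=\Phi_E(x_j)-F^*+\alpha$. By (2),
$$F(x_j)\le\mathbb E_{\pi_{y_j}}F\le\Psi(y_j)-\frac{\|y_j-x_j\|^2}{2\eta}\le\Phi_E(x_j).\tag{7}$$
Convexity then gives $x_j-w^*\in(\Delta_j/\alpha)(Q_\alpha-w^*)$. Since
$$t_j(z_j-w^*)=t_j^2(x_j-w^*)-t_{j-1}^2(x_{j-1}-w^*),$$
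the $j$-th error term in (4) is at most $\delta_j(t_j^2\Delta_j+t_{j-1}^2\Delta_{j-1})$. With $H=\max_jt_j^2\Delta_j$, we obtain
$$H\le J^2(\alpha+b)+\frac1{2\eta}+\frac H2 .$$
Thus $H\le5J^2b$ and $\Delta_J\le20b$. By (7) and Lemma 2, the conditional expected error of $W_J$ is $O(b)$. Markov's inequality finishes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

Both proofs use the following consequence of data processing. For laws $\mathbb P,\mathbb Q$ and any event $\mathcal E$,
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+1}{\log(1/\mathbb Q(\mathcal E))}.\tag{8}$$
We draw the dataset at random. A failure probability of at least $1/2$ on average yields a fixed dataset with the same property.

### B.1 The hard valley

Let $K=\lceil C_1m\rceil$ for a large constant $C_1$, which is fixed before the constants in the theorem statements. Given $0<\lambda_0\le\min\{\lambda,K^{-1/2}\}$, set
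$$\gamma=\tfrac12K^{-3/2},\qquad A=\lambda_0K^{-1/2}=2\lambda_0K\gamma,\qquad b_j=(2K-j)\gamma,$$
and suppose $0<\nu\le A/16$.

Let $v_1,\dots,v_k$ be a uniformly random orthonormal frame, spanning $V$. For a point $w$, write
$$a_j=\langle v_j,w\rangle,\qquad u=w-Pw,\qquad r=\sqrt{\|u\|^2+\nu^2}.$$
Define the smoothed Nemirovski chain
$$\mathsf N(a)=\max\Big\{\sum_{j\le K}p_j(b_j-a_j)-\frac\gamma8\|p\|^2\ :\ p\in\mathbb R_{\ge0}^K,\ \sum_jp_j\le1\Big\}.$$
It is convex, nonnegative and $1$-Lipschitz. Its maximizer $p=-\nabla\mathsf N$ is $4/\gamma$-Lipschitz. The optimality conditions give
$$p_l>0\ \Longrightarrow\ b_l-a_l\ge b_i-a_i-\gamma/4\quad\text{for all }i\le K.\tag{9}$$

Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,t\}\}$. Every record equals
$$F(w)=\frac14\Big[3r+(r+A)\,\psi\Big(\frac{\lambda_0\mathsf N(a)-r}{r+A}\Big)\Big].$$
Write $\omega\in[0,1]$ for the value of $\psi'$ at the displayed argument. Then
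$$4\nabla F(w)=\Big(3-\omega-\frac{\omega^2}2\Big)\frac ur-\omega\lambda_0\sum_{j\le K}p_jv_j.\tag{10}$$

The bracket is jointly convex in $(\mathsf N,r)$, because it is built from the perspective of $\psi$. It is nondecreasing in $\mathsf N$, and its derivative in $r$ is at least $3/2$. So $F$ is convex and satisfies part 1 of Assumption 1. By (10), $F$ is $1$-Lipschitz. On $V$ it is $\lambda$-Lipschitz, with smoothness at most $(\lambda_0^2/A+4\lambda_0/\gamma)/4\le3K\le\beta$. Its minimum $3\nu/4$ is attained at $\sum_{j\le K}b_jv_j$, which has norm at most one.

Call link $j$ *visible* at $w$ if $\omega p_j>0$. Denote the output by $w^{T+1}$. Let $T_j$ be the first step $t\le T$ at which some link $l\ge j$ is visible, and let $T_j=T+1$ if there is none. Put
$$\theta=CR\sqrt{K\log(2T)/k}.$$
The hypotheses of either theorem give $\theta\le\gamma/4$.

**Lemma 5.** *For any optimizer that sees only values and gradients at its iterates, there is an event $\mathcal G$ of probability at least $0.9$ on which the following hold.*

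1. *If $j\le K$ and $S$ is spanned by at most $K$ of the points $w^t$ with $t\le T_j$, then $\|P_Sv_j\|\le\theta/R$. In particular, $|\langle v_j,w^t\rangle|\le\theta$ for $t\le T_j$.*
2. *If $j<K$ and $T_{j+1}\le T$, then the point $w^{T_{j+1}}$ has $a_j\ge\gamma/2$ and $r<A$.*
3. *If $T_K=T+1$, the output has error at least $A/200$.*

*Proof.* (1) Define $F_{<j}$ by restricting $p$ to its first $j-1$ coordinates. Wherever no link $l\ge j$ is visible, $F$ and $F_{<j}$ have the same value and gradient. So runs on the two functions with shared randomness have the same iterates through time $T_j$.

Given $V$ and $v_1,\dots,v_{j-1}$, the run on $F_{<j}$ is independent of $v_j$. The vector $v_j$ is then uniform on the unit sphere of a space of dimension at least $k/2$. For fixed $S$, the $1$-Lipschitz function $\|P_Sv_j\|$ has mean at most $\sqrt{2K/k}$, and exceeds its mean by $x$ with probability at most $2e^{-ckx^2}$. Take a union bound over $j$ and at most $(T+2)^K$ choices of $S$.

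(2) Some link $l>j$ is visible at this point, and part 1 gives $|a_l|\le\gamma/4$. By (9),
$$a_j\ge b_j-b_l-\gamma/2\ge\gamma/2,\qquad \mathsf N\le b_l+\gamma/2\le2K\gamma.$$
Since $\omega>0$, we have $r<\lambda_0\mathsf N\le A$.

(3) By part 1 the output has $a_K\le\gamma/4$. So $\mathsf N\ge K\gamma-3\gamma/8$, and $\lambda_0\mathsf N\ge3A/8$. If $r\ge A/8$, the error is at least $3(r-\nu)/4\ge3A/64$. Otherwise the argument of $\psi$ is at least $2/9$, and the error is at least $A\psi(2/9)/4=A/162$. ∎

For each theorem, it remains to show that $\Pr(\mathcal G,\ T_K\le T)\le0.4$.

### B.2 Proof of Theorem 3

Take $\lambda_0=\min\{\lambda,K^{-1/2}\}$, so that $A\ge c\alpha_*$. The hypotheses give $\nu\le A/16$ and $\theta\le\nu/K$. Let $\chi=1/(4\sqrt K)$.

Call link $j<K$ *fast* if $T_{j+1}\le T$ and $\sum_{T_j\le t<T_{j+1}}h_t\le4/K$. If $T_K\le T$, then at least $K/2$ links are fast, because the weights sum to at most one. By Markov's inequality, it suffices to prove for each $j$ that
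$$\Pr(\mathcal G,\ j\text{ is fast})\le1/8.\tag{11}$$

**A reference objective.** Condition on all $v_l$ with $l\ne j$. Let $E$ be their orthogonal complement, which has dimension at least $d/2$. Then $v_j$ is uniform on the unit sphere of $E$. Define $F^\circ$ by the formula for $F$, with $a_j$ replaced by $0$ and $u$ replaced by $u^\circ=P_Ew=u+a_jv_j$. This function does not depend on $v_j$.

We compare the two gradients using (10). We have $r\le r^\circ\le r+|a_j|$ and $|\mathsf N-\mathsf N^\circ|\le|a_j|$. Also, $1+\omega$ is the ratio $(\lambda_0\mathsf N+A)/(r+A)$ clipped to $[1,2]$. Therefore
$$\Big\|\frac ur-\frac{u^\circ}{r^\circ}\Big\|\le\frac{|a_j|}r,\qquad|\omega-\omega^\circ|\le\frac{3|a_j|}r,\qquad\|p-p^\circ\|\le\frac{4|a_j|}\gamma.$$
So the first terms of (10) differ by at most $9|a_j|/r$. The second terms always differ by at most $2\lambda_0$. If link $j$ is not visible, they differ by at most $\lambda_0(|\omega-\omega^\circ|+\|p-p^\circ\|)$. Since $\lambda_0/\gamma\le2K\le1/\nu$, we conclude that
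$$\|\nabla F(w)-\nabla F^\circ(w)\|\le\begin{cases}C|a_j|/\nu&\text{if link }j\text{ is not visible},\\ C/\sqrt K&\text{if }|a_j|\le\chi r.\end{cases}\tag{12}$$

**A fast link reveals little.** Suppose $\mathcal G$ holds and $j$ is fast. Let $t^*$ be the first step with $|a_j|>\chi r$. Since $\gamma/(2A)\ge\chi$, part 2 of Lemma 5 gives $t^*\le T_{j+1}$. Use the first case of (12) before $T_j$, where $|a_j|\le\nu/K$, and the second case afterwards. This gives
$$\sum_{t<t^*}h_t\|\nabla F(w^t)-\nabla F^\circ(w^t)\|^2\le C_2/K^2,\tag{13}$$
where $C_2$ does not depend on $C_1$.

Define a hybrid run with the same randomness. It uses $\nabla F$ until the current step would push the running sum in (13) above $C_2/K^2$, and it uses $\nabla F^\circ$ from that step on. On the event in (11), the hybrid run has the true iterates through time $t^*$. Since $\|P_Ew\|^2\le r^2+a_j^2$, the hybrid run then satisfies
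$$\mathcal E:\quad|\langle v_j,w^t\rangle|>\tfrac\chi2\|P_Ew^t\|\ \text{ for some }t\le T.$$

Let $\mathbb P$ be the joint law of $v_j$ and the hybrid run. Let $\mathbb Q$ be the joint law of $v_j$ and a run on $F^\circ$. The chain rule for KL divergence gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{C_2}{2\sigma^2K^2}=\frac{C_2md}{2K^2}.$$
Under $\mathbb Q$ the iterates are independent of $v_j$. The spherical cap bound gives $\mathbb Q(\mathcal E)\le2Te^{-d/(256K)}\le e^{-d/(512K)}$. By (8),
$$\mathbb P(\mathcal E)\le256C_2\,m/K+512K/d\le1/8$$
when $C_1$ is large enough. This proves (11). ∎

### B.3 Proof of Theorem 4

Take $\lambda_0=\min\{\lambda,1/(500K)\}$. Then $A\ge c\min\{\lambda m^{-1/2},m^{-3/2}\}$ and $A\le\gamma/250$. Decreasing $\nu$ only strengthens Assumption 1, so we may assume $\nu\le A/16$.

Generate $V$ as the kernel of a standard Gaussian matrix $Z\in\mathbb R^{D\times d}$, where $D=d-k\ge d/2$. Choose the frame uniformly in $V$. With probability at least $0.9$, we have $\|Z\|_{\rm op}\le3\sqrt d$.

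Suppose this bound holds, $\mathcal G$ holds, and $T_K\le T$. For $j<K$, put $q_j=w^{T_{j+1}}$ and $S_j=\mathrm{span}(q_1,\dots,q_{j-1})$. By Lemma 5,
$$\|Zq_j\|\le3\sqrt d\,A,\qquad\mathrm{dist}(q_j,S_j)\ge\langle v_j,q_j\rangle-R\|P_{S_j}v_j\|\ge\gamma/4.\tag{14}$$
Let $\mathcal E$ be the event that some sequence of $K-1$ iterates satisfies $\|Zq_j\|\le3\sqrt dA$ and $\mathrm{dist}(q_j,S_j)\ge\gamma/4$ for every $j$.

Let $\mathbb P$ be the joint law of $Z$ and the iterates. Let $\mathbb Q$ be the same law when every record is the zero loss. A $\rho$-zCDP algorithm is $n^2\rho$-zCDP for changes of $n$ records [5]. Hence $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\rho n^2=2md$.

Under $\mathbb Q$ the iterates are independent of $Z$. Fix a sequence satisfying the distance condition. Given $Zq_1,\dots,Zq_{j-1}$, the vector $Zq_j$ is Gaussian with covariance at least $(\gamma/4)^2I_D$. A ball of radius $x$ in $\mathbb R^D$ has volume at most $(2\pi ex^2/D)^{D/2}$. Multiplying volume by maximum density, the conditional probability that $\|Zq_j\|\le3\sqrt dA$ is at most
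$$\big(288e\,A^2/\gamma^2\big)^{D/2}\le e^{-2D}\le e^{-d}.$$
A union bound over sequences gives $\mathbb Q(\mathcal E)\le(Te^{-d})^{K-1}\le e^{-dK/4}$. By (8), $\mathbb P(\mathcal E)\le12m/K\le1/4$. By (14), we conclude that $\Pr(\mathcal G,\ T_K\le T)\le0.35$. ∎

## Appendix C: Proof of Proposition 1

Let $y_0=0$ and $\eta_j=2^{1-j}/(L\sigma\sqrt k)$. For $j=1,\dots,L$, let $x_j$ minimize $F(w)+\|w-y_{j-1}\|^2/(2\eta_j)$. Compute $x_j$ to distance $\eta_j/n$ using $\mathrm{poly}(n)$ deterministic proximal subgradient steps. Add noise $\mathcal N(0,4L\sigma^2\eta_j^2I)$ to obtain $y_j$. Output $y_L$.

By strong convexity, $x_j$ has sensitivity $2\eta_j/n$. The computed point therefore has sensitivity $4\eta_j/n$, and each round is $(\rho/L)$-zCDP.

Write $y_j=x_j+\eta_jg_j$. With probability at least $0.9$, every round has $\|g_j\|\le3L/\sqrt m\le1/(6L)$ and $\|Pg_j\|\le3L\sigma\sqrt k$. Let $D_j=F(x_j)-F^*+\nu$. Assumption 1 gives $\|x_j-Px_j\|\le3D_j$.

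The point $x_{j+1}$ minimizes $F(w)-2\langle g_j,w\rangle+\|w-x_j\|^2/\eta_j$. Compare it with $x_j$, and split $g_j$ along $V$ and $V^\perp$:
$$D_{j+1}\le D_j+\eta_j\|Pg_j\|^2+(D_j+D_{j+1})/L.$$
Since $D_1\le1/(2\eta_1)+\nu$, iterating gives $D_L=O(L\sigma\sqrt k+\nu)$. Finally, $\|y_L-x_L\|\le\sigma$ by the choice of $L$. ∎
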